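# Discontinuity of Optimal Controls in State-Constrained Parabolic Problems with a Tikhonov Term

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed control of a semilinear heat equation with a Tikhonov term and a pointwise upper bound on the state. The regularity of the optimal control is analyzed at interior points near which the control bounds are inactive. In one space dimension the control is Hölder continuous there. In two dimensions, its oscillation at a point of the support of the multiplier equals twice the smaller eigenvalue of the negative spatial Hessian of the state. In three dimensions, the oscillation is at least a fixed multiple of the middle eigenvalue. In dimensions two and three, discontinuous optimal controls occur for an open set of targets and bounds, already for the heat equation with an eigenfunction as target. In two dimensions, such a control belongs to no space $L^q(0,T;C^\gamma)$ with $q,\gamma>0$. Hence the space $H^1(\Omega)$ in the known regularity $L^2(0,T;H^1(\Omega))$ cannot be replaced by $H^{1+s}(\Omega)$ with $s>0$, or by $W^{1,p}(\Omega)$ with $p>2$.

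**Keywords** Optimal control · State constraints · Parabolic equations · Regularity of optimal controls · Junction conditions

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded Lipschitz domain. Given a finite time $T>0$, we put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We are concerned with the problem

$$\text{(P)}\quad \min\{J(u): u\in\mathbb K_{\alpha,\beta}\ \text{ and }\ y_u\le b\ \text{ in }\bar Q\},$$

where $\mathbb K_{\alpha,\beta}=\{u\in L^\infty(Q):\alpha\le u\le\beta\text{ a.e.}\}$,

$$J(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\lambda2\int_Qu^2\,dx\,dt,$$

and $y_u$ solves

$$\partial_ty-\Delta y+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{1}$$

Two assumptions are in force in all sections.

**Assumption 1** We have $\lambda>0$, $-\infty<\alpha<\beta<+\infty$ and $y_d\in L^\infty(Q)$. The function $y_0\in C(\bar\Omega)$ vanishes on $\partial\Omega$, and the constant $b$ satisfies $b>\max_{\bar\Omega}y_0$.

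**Assumption 2** The function $a$ belongs to $C^2(\bar Q\times\mathbb R)$, and $\partial_ya$ is bounded from below.

Let $W(0,T)$ be the space of functions in $L^2(0,T;H^1_0(\Omega))$ with time derivative in $L^2(0,T;H^{-1}(\Omega))$. For large $p$, the map $u\mapsto y_u$ is of class $C^2$ from $L^p(Q)$ into $C(\bar Q)$, and it takes weakly convergent sequences to uniformly convergent ones [3, Theorems 2.1 and 2.2]. We write

$$L=\partial_t-\Delta,\qquad L^*=-\partial_t-\Delta,\qquad \mathcal L_u=L+\partial_ya(\cdot,y_u),$$

$$Z=\{\zeta\in W(0,T):\zeta(0)=0,\ L\zeta\in L^\infty(Q)\}\subset C(\bar Q).$$

The operator $\mathcal L_u$ is a bijection from $Z$ onto $L^\infty(Q)$. We recall the first order conditions from [2, Theorem 5] and [3, Theorem 3.1].

**Theorem 1** *Let $\bar u$ be a local solution of (P) with state $\bar y$, and assume that*

$$\bar y+\mathcal L_{\bar u}^{-1}(u_0-\bar u)<b\ \text{ in }\bar Q\quad\text{for some }u_0\in\mathbb K_{\alpha,\beta}.\tag{2}$$

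*Then there are $\bar\varphi\in L^1(Q)$ and a finite measure $\bar\mu\ge0$, supported in the contact set $K=\{\bar y=b\}$, such that*

$$\int_Q\bar\varphi\,\mathcal L_{\bar u}\zeta\,dx\,dt=\int_Q(\bar y-y_d)\zeta\,dx\,dt+\int_{\bar Q}\zeta\,d\bar\mu\quad\forall\zeta\in Z,\tag{3}$$

$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/\lambda)\quad\text{a.e. in }Q.\tag{4}$$

A feasible control is called *stationary* if such a pair $(\bar\varphi,\bar\mu)$ exists. We then denote by $\mathcal O$ the largest open subset of $Q$ in which $\bar u=-\bar\varphi/\lambda$ a.e. This is the region where the control bounds are inactive. The oscillation of $\bar u$ at $z_0\in Q$ is

$$\operatorname{osc}_{z_0}\bar u=\operatorname*{ess\,lim\,sup}_{z\to z_0}\bar u(z)-\operatorname*{ess\,lim\,inf}_{z\to z_0}\bar u(z).$$

If it is positive, no representative of $\bar u$ is continuous at $z_0$.

Casas [2] examined the regularizing effect of the Tikhonov term. Without state constraints, it gives $\bar u\in L^2(0,T;H^1(\Omega))\cap C(\bar Q)$. He proved that the first of these two properties survives the addition of state constraints [2, Theorem 6]. This raises two questions: whether continuity survives as well, and whether $H^1(\Omega)$ is the best possible space. Our answers are the following.

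- If $n=1$, every stationary control is locally Hölder continuous in $\mathcal O$ (Theorem 3).
- If $n=2$ or $3$, the state has a spatial Hessian $-H(z_0)$ at every $z_0\in K\cap\mathcal O$ (Theorem 2). Let $\kappa_1\ge\dots\ge\kappa_n\ge0$ be the eigenvalues of $H(z_0)$. At every $z_0\in\operatorname{supp}\bar\mu\cap\mathcal O$ we have (Theorem 4)
$$\operatorname{osc}_{z_0}\bar u=2\kappa_2\quad\text{if }n=2,\qquad c\,\kappa_2\le\operatorname{osc}_{z_0}\bar u\le C\kappa_1\quad\text{if }n=3.$$
- If $n=2$, a single discontinuity in $\mathcal O$ implies that no positive power of a spatial Hölder norm of $\bar u$ is integrable in time (Theorem 5).
- Let $n=2$ or $3$. Suppose that the problem without state constraint has a unique solution, whose state has a unique interior maximum point with nondegenerate spatial Hessian, and that the control bounds leave room at this point (Assumption 3). If $b$ is close to the maximum value, every solution of (P) with $\bar\mu\ne0$ is discontinuous. Its oscillation stays bounded away from zero, and this persists under small perturbations of the target (Theorem 6).

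We do not decide continuity at points with $\kappa_1>\kappa_2=0$ in dimension three. Points outside $\mathcal O$, in particular those at the final time, are not covered by the local results.

For ordinary differential equations with first order state constraints, coercivity of the cost and a constraint qualification give Lipschitz controls [11]. For elliptic equations, boundedness and $H^1$ regularity of the adjoint state were proved in [4]. A discontinuous optimal control with a countable active set was constructed in [5] for specially chosen data. In the parabolic case, Christof and Vexler [7] improved the regularity of the adjoint state and of the multiplier under a compatibility condition, and deduced finite element error estimates; see also [9]. We are not aware of an earlier formula for the oscillation, or of discontinuous optimal controls for an open set of data.

Our starting point is the potential theoretic treatment of fourth order obstacle problems by Caffarelli and Friedman [1] and Schild [14]; see the survey [8]. Solutions of the biharmonic obstacle problem are locally $C^{1,1}$ [10], and they are $C^2$ in the plane [1]. The relevant operator for (P) is $L^*L=-\partial_t^2+\Delta^2$. The elliptic argument does not carry over, because the Hessian of its fundamental solution is not dominated by the Laplacian of that solution. We compensate for this with an inequality in the time variable, in the spirit of the estimate of Lewy and Stampacchia [13].

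Section 2 contains the property of the fundamental solution behind this inequality. In Sect. 3, we expand the state at contact points. Continuity and the formula for the oscillation are the subject of Sect. 4, and the loss of spatial regularity is proved in Sect. 5. In Sect. 6, we show that discontinuities occur for an open set of data and give an explicit example.

## 2 A Positivity Property of the Fundamental Solution

For $z=(x,t)$ we set $\|z\|=\max\{|x|,|t|^{1/2}\}$ and $Q_r(z)=\{z':\|z'-z\|<r\}$. Lipschitz continuity always refers to this distance. The symbols $\nabla$ and $D^2$ denote spatial derivatives, and matrices carry the operator norm.

Let $E(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$ for $t>0$, let $E=0$ for $t\le0$, and put $\check E(x,t)=E(x,-t)$. We define

$$G(x,t)=\frac12\int_0^\infty\big[\chi_{\{s>|t|\}}E(x,s)-\chi_{\{s>1\}}E(0,s)\big]\,ds,\qquad g(t)=G(0,t).\tag{5}$$

For $n=1,2,3$, the function $g$ is a positive multiple of $1-|t|^{1/2}$, $-\log|t|$ and $|t|^{-1/2}-1$, respectively. The function $G$ is smooth outside the origin and $G(x,t)\le g(t)$. The identities

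$$\partial_tG=\tfrac12(\check E-E),\qquad\Delta G=-\tfrac12(E+\check E),\qquad LG=\check E\tag{6}$$

hold outside the origin and in the sense of distributions. A change of variable in (5) gives

$$G(rx,r^2t)=g(r^2)+r^{2-n}G(x,t),\qquad|\partial_t^i\nabla^jG(z)|\le C_{ij}\|z\|^{2-n-2i-j}\quad(i+j\ge1).\tag{7}$$

In particular,

$$|\check E(z_1-z')-\check E(z_2-z')|\le C\frac{\|z_1-z_2\|}{\|z_1-z'\|^{n+1}}\quad\text{if }\|z_1-z'\|\ge2\|z_1-z_2\|.\tag{8}$$

We also use the kernels $\Theta(z)=\|z\|^{-n}$ and $k(z)=|x|^2\|z\|^{-n-2}$. They satisfy

$$\Big|D^2G+\frac1{2n}(E+\check E)I\Big|\le Ck,\qquad\Theta\le C(k+E+\check E).\tag{9}$$

The first inequality holds because $D^2G$ has the same trace-free part as $\frac18\,x\otimes x\int_{|t|}^\infty s^{-2}E(x,s)\,ds$. For the second, note that $k=\Theta$ if $|x|^2\ge|t|$, while $E+\check E\ge c\,\Theta$ otherwise.

For $\sigma>0$ we introduce the probability densities

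$$P_\sigma(s)=\frac{c_1\sigma^{3/2}}{(\sigma^2+s^2)^{5/4}}\quad\text{if }n=1,\qquad P_\sigma(s)=\frac{\sigma}{\pi(\sigma^2+s^2)}\quad\text{if }n=2,3,$$

where $c_1$ is a normalizing constant, and we set

$$\Lambda_\sigma(x,t)=G(x,t)-\int_{\mathbb R}P_\sigma(s)G(x,t+s)\,ds.$$

**Lemma 1** *There are absolute constants $c,C>0$ such that, for all $\sigma>0$ and $z\neq0$,*

$$\Lambda_\sigma(z)\ge c\,\sigma^{1-n/2}\chi_{\{\|z\|\le c\sqrt\sigma\}}\quad\text{if }n=1,2,\tag{10}$$

$$\sigma^{-1}\Lambda_\sigma(z)\ge c\,k(z)\chi_{\{\|z\|^2\ge\sigma\}}-C(n-2)(E+\check E)(z)\quad\text{if }n=2,3.\tag{11}$$

*Proof* Let $\pi_x$ be the probability measure on $[0,\infty)$ with $\pi_x([0,\theta])=e^{-|x|^2/4\theta}$ for $\theta>0$. Put $g_\theta(t)=\min\{g(t),g(\theta)\}$. Fubini's theorem and (5) give

$$G(x,t)=\int g_\theta(t)\,d\pi_x(\theta),\qquad\Lambda_\sigma(x,t)=\int(g_\theta-P_\sigma*g_\theta)(t)\,d\pi_x(\theta).\tag{12}$$

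We first compute $P_\sigma*g$. For $n\le2$ we have

$$(P_\sigma*g)(t)=g\big(\sqrt{t^2+\sigma^2}\big)\le g(t).$$

If $n=2$, this is the Poisson formula for $\log|t+i\sigma|$. If $n=1$, we may take $\sigma=1$. The substitution $s=\tan\vartheta$ yields

$$\int_{\mathbb R}\frac{|t-s|^{1/2}}{(1+s^2)^{5/4}}\,ds=(1+t^2)^{1/4}\int_{-\pi/2}^{\pi/2}|\sin(\vartheta-\arctan t)|^{1/2}\,d\vartheta,$$

and the last integral equals $\int_{-\pi/2}^{\pi/2}\cos^{1/2}\vartheta\,d\vartheta=1/c_1$. For $n=3$, the Poisson integral of $|t|^{-1/2}$ is $\sqrt2\operatorname{Re}(\sigma+it)^{-1/2}$. Hence $g-P_\sigma*g\ge-C\sigma|t|^{-3/2}$.

If $\theta\le|t|$, then $g_\theta(t)=g(t)$. Since $g_\theta\le g$, the second integrand in (12) is at least $(g-P_\sigma*g)(t)$. These values of $\theta$ have total measure $e^{-|x|^2/4|t|}$. Their contribution to $\Lambda_\sigma$ is therefore nonnegative if $n\le2$, and at least $-C\sigma(E+\check E)$ if $n=3$.

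If $\theta>|t|$, then

$$(g_\theta-P_\sigma*g_\theta)(t)=\int_{|s|>\theta}P_\sigma(t-s)\big(g(\theta)-g(s)\big)\,ds\ge0.$$

For $n\ge2$ and $\theta\ge\sigma$, the interval $2\theta<s<3\theta$ contributes at least $c\sigma\theta^{-n/2}$ to this integral. Moreover, $\pi_x\big((\|z\|^2,2\|z\|^2)\big)\ge c|x|^2/\|z\|^2$. This proves (11), and also $\Lambda_\sigma\ge0$ for $n\le2$.

Finally, let $n\le2$. From $G(x,\cdot)\le g$, $P_\sigma*g\le g(\sigma)$ and (7) we get

$$\Lambda_\sigma(x,t)\ge G(x,t)-g(\sigma)=\sigma^{1-n/2}G(x/\sqrt\sigma,t/\sigma).$$

Since $G$ tends to $g(0)\in(0,+\infty]$ at the origin, (10) follows. □

## 3 The State Near the Contact Set

In Sects. 3–5, $\bar u$ is a stationary control and $w=b-\bar y\ge0$. We work in a cylinder $Q_{4R}(z_0)\subset\mathcal O$ with $R\le1$ and with closure in $Q$. We denote by $\mu$ the restriction of $\bar\mu/\lambda$ to $Q_{2R}(z_0)$. In Lemmas 2–4, the constants $C$ depend only on $R,\lambda,\alpha,\beta,a$ and on upper bounds for $b$, $\|y_d\|_{L^\infty}$, $\|\bar y\|_{L^\infty}$ and $\bar\mu(\bar Q)$.

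### 3.1 Local Representation

**Lemma 2** *We have*

$$\mu(Q_r(z))\le Cr^n\quad\forall z\in\mathbb R^{n+1},\ \forall r>0.\tag{13}$$

*The functions $G*\mu$ and $\nabla G*\mu$ are continuous, and there is a function $h$ such that*

$$w=h+G*\mu\ \text{ in }Q_R(z_0),\qquad\bar u=a(\cdot,\bar y)-Lh-\check E*\mu\ \text{ a.e. in }Q_R(z_0).\tag{14}$$

*In $Q_R(z_0)$, the functions $\bar y$, $h$, $\partial_th$ and $D^2h$ have Lipschitz norm at most $C$, and*

$$|\partial_th(x,t)-\partial_th(x,t')|\le C|t-t'|^{3/4}.\tag{15}$$

*Proof* We use the interior $L^p$ theory [12]. If $f\in L^1$ and $Lf$ or $L^*f$ belongs to $L^p$, with $1<p<\infty$, then $f\in W^{2,1}_{p,\rm loc}$, with the corresponding estimate. For large $p$, such functions are locally Lipschitz in $x$ and $\frac34$-Hölder in $t$.

Let $\mu'$ be the restriction of $\bar\mu/\lambda$ to $Q_{4R}(z_0)$. By (3),

$$L^*(\bar u+\check E*\mu')=\lambda^{-1}(y_d-\bar y)-\partial_ya(\cdot,\bar y)\bar u\quad\text{in }Q_{4R}(z_0).$$

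The right hand side and $\bar u$ are bounded. Hence $\check E*\mu'\le C$ a.e. in $Q_{3R}(z_0)$, and everywhere in this cylinder by lower semicontinuity. Since $\mu(Q_r(x,t))\le Cr^n(\check E*\mu')(x,t-2r^2)$, we obtain (13) for $z\in Q_{5R/2}(z_0)$ and $r\le R/2$. The other cases are trivial. Near the origin, $|G|+|\nabla G|\le C\|z\|^{1-n}$, so (13) gives the continuity of the two potentials.

In the same way, $v=\bar u+\check E*\mu$ belongs to $W^{2,1}_{p,\rm loc}(Q_{2R}(z_0))$ for every $p<\infty$. So do $\bar y$ and $a(\cdot,\bar y)$. We have $Lw=a(\cdot,\bar y)-\bar u$, so $h=w-G*\mu$ satisfies $Lh=a(\cdot,\bar y)-v$. Differentiating this equation, we find that $h$, $\partial_th$ and $D^2h$ belong to $W^{2,1}_{p,\rm loc}(Q_{2R}(z_0))$. The remaining assertions follow. □

We shall use (14) at all scales. For $z_*\in Q_{R/2}(z_0)$ and $0<r\le R/2$, let $\mu_{z_*,r}$ be the restriction of $\mu$ to $Q_r(z_*)$, and put

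$$h_{z_*,r}=h+G*(\mu-\mu_{z_*,r}),\qquad m(z_*,r)=r+\int\frac{r\,d\mu(z')}{(r+\|z'-z_*\|)^{n+1}}.$$

Thus $w=h_{z_*,r}+G*\mu_{z_*,r}$. From (7) and Lemma 2 we obtain

$$\mu(Q_r(z_*))\le Cm(z_*,r)r^n,\qquad m(z_*,r)\le C,\tag{16}$$

$$D^2h_{z_*,r}\text{ and }\partial_th_{z_*,r}\text{ have Lipschitz constant at most }Cm(z_*,r)/r\text{ in }Q_{r/2}(z_*).\tag{17}$$

The truncated derivatives of $w$ are

$$H_r(z_*)=D^2h_{z_*,r}(z_*),\qquad p_r(z_*)=\partial_th_{z_*,r}(z_*).$$

### 3.2 Second Order Expansion at Contact Points

In this subsection, $n=2$ or $3$. The next lemma exploits the fact that $w$ is minimal at every contact point.

**Lemma 3** *Let $z_*$ and $r$ be as above, and write $\nu=\mu_{z_*,r}$ and $m=m(z_*,r)$. For every $z\in K\cap Q_{r/4}(z_*)$,*

$$(\Theta*\nu)(z)\le Cm+C_0\big((E+\check E)*\nu\big)(z),\tag{18}$$

*where $C_0$ is an absolute constant. If $n=2$, then also*

$$(k*\nu)(z)\le Cm,\tag{19}$$

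$$\nu(Q_\rho(z))\le Cm\rho^2\quad\forall\rho>0,\tag{20}$$

*and (20) holds for every $z\in Q_{r/8}(z_*)$ as well. In both dimensions,*

$$\Theta*\mu\le C\quad\text{in }K\cap Q_{R/2}(z_0).\tag{21}$$

*Proof* Let $z=(x,t)$ be a contact point as in the statement.

*Step 1: Averages in space.* By (6), $G(\cdot,s)$ is superharmonic for $s\neq0$. So is its increasing limit $G(\cdot,0)$. Let $M_\rho$ denote the mean value over the spatial ball of radius $\rho$. Since $M_\rho w(z)\ge0=w(z)$,

$$\int(G-M_\rho G)(z-z')\,d\mu(z')\le(M_\rho h-h)(z).$$

The integrand is nonnegative, and $\mu$ has no atoms by (13). We divide by $\rho^2$ and apply Fatou's lemma to get

$$\big((E+\check E)*\mu\big)(z)\le2\Delta h(z)\le C.\tag{22}$$

*Step 2: Averages in time.* Put $F(s)=\frac12[(G*\nu)(x,t+s)+(G*\nu)(x,t-s)]$. For $|s|<r^2/8$, the points $(x,t\pm s)$ lie in $Q_{r/2}(z_*)$. From $w(x,t\pm s)\ge0=w(x,t)$ and (17) we infer

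$$F(0)-F(s)\le Cm\,r^{-1}|s|^{3/2}\quad\text{for }|s|<r^2/8.\tag{23}$$

The mean value of $g$ over any interval of length $r^2/4$ is at most $g(r^2)+Cr^{2-n}$. We average (23) and use $G(x,\cdot)\le g$ and (16). This gives

$$F(0)\le g(r^2)\,\mu(Q_r(z_*))+Cmr^2.$$

On the other hand, $G(z')\ge-C\log(2+\|z'\|)$ for all $z'$. Hence (7) and (16) give

$$F(s)\ge g(r^2)\,\mu(Q_r(z_*))-Cmr^2\log(2+|s|/r^2).$$

We use (23) for $|s|<r^2/8$ and the last two inequalities for $|s|\ge r^2/8$. Since $P_\sigma$ is even and $P_\sigma(s)\le\sigma/s^2$, we obtain

$$(\Lambda_\sigma*\nu)(z)=\int_{\mathbb R}P_\sigma(s)\big(F(0)-F(s)\big)\,ds\le Cm\sigma\quad\forall\sigma>0.\tag{24}$$

*Step 3: Conclusion.* We insert (11) in (24) and let $\sigma\to0$. This yields

$$(k*\nu)(z)\le Cm+C'(n-2)\big((E+\check E)*\nu\big)(z),$$

with an absolute constant $C'$. This proves (19) and, by (9), also (18). Taking $z_*=z$ and $r=R/2$ in (18) and using (22), we get (21).

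For $n=2$, (20) follows from (10) and (24) with $\sigma=(\rho/c)^2$. Now let $z\in Q_{r/8}(z_*)$ be arbitrary. If $\rho>r/8$, then (20) follows from (16). If $\rho\le r/8$ and $\nu(Q_\rho(z))>0$, then $Q_\rho(z)\subset Q_{2\rho}(z')$ for some $z'\in K\cap Q_{r/4}(z_*)$, and (20) follows again. □

**Lemma 4** *Let $z=(x,t)\in K\cap Q_{R/2}(z_0)$ and $0<r\le R/2$. For $\|(\xi,\tau)\|<r/2$,*

$$|p_r(z)|\le Cm(z,r)^{1/n},\qquad\big|w(x+\xi,t+\tau)-\tfrac12H_r(z)\xi\cdot\xi\big|\le Cm(z,r)^{1/n}r^2.\tag{25}$$

*Proof* Write $\nu=\mu_{z,r}$ and $m=m(z,r)$. By (7),

$$|G(z')-g(r^2)|+r|\nabla G(z')|\le Cr\|z'\|^{1-n}\quad\text{for }\|z'\|\le2r.$$

We split the next integral at distance $\delta=m^{1/n}r$. By (13) and (16), for every $z''$,

$$\int\|z''-z'\|^{1-n}\,d\nu(z')\le C\delta+C\delta^{1-n}mr^n\le Cm^{1/n}r.$$

Thus, in $Q_{r/2}(z)$, the function $G*\nu$ has oscillation at most $Cm^{1/n}r^2$ and gradient at most $Cm^{1/n}r$. Since $\nabla w(z)=0$, we also have $|\nabla h_{z,r}(z)|\le Cm^{1/n}r$. We expand $h_{z,r}$ by means of (17) and use $w(z)=0$ to get

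$$\big|w(x+\xi,t+\tau)-\tfrac12H_r(z)\xi\cdot\xi-p_r(z)\tau\big|\le Cm^{1/n}r^2.$$

Since $w\ge0$, the choices $\xi=0$, $\tau=\pm r^2/8$ give the bound for $p_r(z)$, and (25) follows. □

**Theorem 2** *Let $n=2$ or $3$, and let $\bar u$ be stationary. For every $z_0=(x_0,t_0)\in K\cap\mathcal O$ there is a symmetric positive semidefinite matrix $H(z_0)$ such that*

$$\bar y(x_0+\xi,t_0+\tau)=b-\tfrac12H(z_0)\xi\cdot\xi+o(|\xi|^2+|\tau|),\tag{26}$$

$$\operatorname*{ess\,lim\,sup}_{z\to z_0}\bar u(z)=a(z_0,b)+\operatorname{tr}H(z_0).\tag{27}$$

*Moreover, $H$ has rank at most one at $\bar\mu$-almost every point of $\mathcal O$.*

*Proof* *Step 1: The expansion.* Let $z\in K\cap Q_{R/2}(z_0)$. By (21), dominated convergence and Fubini's theorem,

$$\lim_{r\to0}m(z,r)=0,\qquad\int_0^{R/2}m(z,r)\,\frac{dr}r<\infty.\tag{28}$$

Since $|D^2G|+|\partial_tG|\le C\Theta$, the quantities $H_r(z)$ and $p_r(z)$ converge as $r\to0$. By (25), the limit of $p_r(z)$ is zero. We denote the other limit by $H(z)$. Thus

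$$H(z)=D^2h(z)+(D^2G*\mu)(z),\qquad(E*\mu)(z)-(\check E*\mu)(z)=2\partial_th(z).\tag{29}$$

Now (25) with $r=3\|(\xi,\tau)\|$ gives (26), and $w\ge0$ gives $H(z)\ge0$.

*Step 2: The upper limit of the control.* From now on we write

$$\mu_r=\mu_{z_0,r},\qquad h_r=h_{z_0,r},\qquad V_r=\check E*\mu_r\ge0.$$

The symbol $\omega(r)$ stands for any scalar or matrix that tends to zero with $r$, uniformly in the other variables. By (17) and Step 1,

$$D^2h_r=H(z_0)+\omega(r),\qquad\partial_th_r=\omega(r)\quad\text{in }Q_{r/2}(z_0).\tag{30}$$

Since $\bar u=a(\cdot,\bar y)-Lh_r-V_r$, it follows that

$$\bar u=a(z_0,b)+\operatorname{tr}H(z_0)-V_r+\omega(r)\quad\text{a.e. in }Q_{r/2}(z_0).\tag{31}$$

The mean value of $V_r$ over $Q_{r/2}(z_0)$ is at most $Cr^{-n}\mu(Q_r(z_0))=\omega(r)$. This proves (27).

*Step 3: The rank.* If $n=2$, put $\Pi(\xi,\tau)=|\tau|^{1/2}$. If $n=3$, let $\Pi$ be one of the three functions $\max\{|\xi_i|,|\tau|^{1/2}\}$. For $l\in\mathbb N$, let $S_{\Pi,l}$ be the set of points $z\in K\cap Q_{R/2}(z_0)$ such that

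$$\|z'-z\|\le l\,\Pi(z'-z)\quad\forall z'\in K\cap Q_{1/l}(z).$$

Suppose that $H(z)$ has rank at least two. Then, for some choice of $\Pi$, it is positive definite on the plane $\{\xi:\Pi(\xi,0)=0\}$. By (26), there is no sequence of contact points $z'\to z$ with $\Pi(z'-z)/\|z'-z\|\to0$. Hence $z$ belongs to some $S=S_{\Pi,l}$, and it suffices to prove $\mu(S)=0$.

Divide $S$ into finitely many pieces of diameter less than $1/l$. Subdivide each piece according to a grid of size $\rho^2$ in $t$ and, if $n=3$, of size $\rho$ in $x_i$. This gives at most $C_l\rho^{-n}$ sets of diameter at most $l\rho$. Consequently, the set

$$\{z\in S:\mu(Q_s(z))\le\varepsilon s^n\ \ \forall s\le s_0\}$$

has measure at most $C_l(2l)^n\varepsilon$. By (16) and (28), these sets increase to $S$ as $s_0\to0$. Since $\varepsilon>0$ is arbitrary, $\mu(S)=0$. □

## 4 About the Continuity of the Optimal Control

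### 4.1 Case $n=1$

**Theorem 3** *Let $n=1$ and let $\bar u$ be stationary. Then $\bar u$ has a continuous representative in $\mathcal O$. Every point of $\mathcal O$ has a neighborhood in which*

$$|\bar u(z_1)-\bar u(z_2)|\le C\|z_1-z_2\|\log\big(2+\|z_1-z_2\|^{-1}\big).$$

*Proof* For $z=(x,t)\in K\cap Q_{R/2}(z_0)$, put $F(s)=\frac12[(G*\mu)(x,t+s)+(G*\mu)(x,t-s)]$. From $w\ge0=w(z)$ and (15) we get $F(0)-F(s)\le C|s|^{7/4}$ for $|s|<R^2/2$. Also, $|F(s)|\le C(1+|s|^{1/2})$ for all $s$. Since $P_\sigma(s)\le c_1\sigma^{3/2}|s|^{-5/2}$, we obtain

$$(\Lambda_\sigma*\mu)(z)\le C\sigma^{3/2}.$$

By (10), this implies $\mu(Q_\rho(z))\le C\rho^2$ for all $\rho>0$. As in Lemma 3, this bound extends to every $z\in Q_{R/4}(z_0)$.

Let $z_1,z_2\in Q_{R/4}(z_0)$ and $d=\|z_1-z_2\|$. Since $\check E\le C\|z\|^{-1}$, the cylinder $Q_{2d}(z_1)$ contributes at most $Cd$ to each value $(\check E*\mu)(z_i)$. By (8), its complement contributes at most $Cd\log(2+1/d)$ to their difference. We conclude with (14), because $a(\cdot,\bar y)-Lh$ is Lipschitz. □

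### 4.2 Cases $n=2$ and $n=3$

**Theorem 4** *Let $\bar u$ be stationary and $z_0\in\operatorname{supp}\bar\mu\cap\mathcal O$. Let $\kappa_1\ge\dots\ge\kappa_n$ be the eigenvalues of $H(z_0)$.*

*(i) If $n=2$, then $\operatorname{osc}_{z_0}\bar u=2\kappa_2$. The essential upper and lower limits of $\bar u$ at $z_0$ are $a(z_0,b)+\kappa_1\pm\kappa_2$.*

*(ii) If $n=3$, then $c\,\kappa_2\le\operatorname{osc}_{z_0}\bar u\le C\kappa_1$, with absolute constants $c,C>0$.*

*Proof* Since $V_r$ is lower semicontinuous, its supremum over an open set equals its essential supremum. Therefore, (27) and (31) give

$$\operatorname{osc}_{z_0}\bar u=\lim_{r\to0}\ \sup_{Q_{r/8}(z_0)}V_r.\tag{32}$$

Let $z\in K\cap Q_{r/4}(z_0)$ and $0\le d\le r/2$. Let $\mu_r^d$ be the restriction of $\mu_r$ to the complement of $Q_d(z)$. We set $V_r^d(z)=(\check E*\mu_r^d)(z)$ and $U_r^d(z)=(E*\mu_r^d)(z)$. With the conventions $\mu_r^0=\mu_r$, $H_0=H$ and $p_0=0$, we deduce from (30) that

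$$H_d(z)=H(z_0)+(D^2G*\mu_r^d)(z)+\omega(r),\qquad2p_d(z)=V_r^d(z)-U_r^d(z)+\omega(r).\tag{33}$$

Since $z_0\in\operatorname{supp}\bar\mu$, Theorem 2 shows that $Q_{r/8}(z_0)$ contains contact points at which $H$ has rank at most one.

*Proof of (i).* We apply (20) to the part of $\mu$ inside $Q_r(z_0)$ and estimate the remaining part directly. This gives

$$m(z,d)\le Cm(z_0,r)\quad\text{for }z\in K\cap Q_{r/4}(z_0),\ 0<d\le r.\tag{34}$$

Hence $p_d(z)=\omega(r)$ by (25), and $U_r^d(z)=V_r^d(z)+\omega(r)$ by (33). Then (9), (19) and (33) yield

$$H_d(z)=H(z_0)-\tfrac12V_r^d(z)\,I+\omega(r)\quad\text{for }z\in K\cap Q_{r/4}(z_0),\ 0\le d\le r/2.\tag{35}$$

Take $d=0$. The smaller eigenvalue of $H(z)$ is always nonnegative, and it vanishes $\mu$-a.e. Thus, in $K\cap Q_{r/4}(z_0)$,

$$V_r\le2\kappa_2+\omega(r)\ \text{ everywhere},\qquad V_r=2\kappa_2+\omega(r)\quad\mu\text{-a.e.}\tag{36}$$

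It remains to bound $V_r(z)$ for $z\in Q_{r/8}(z_0)\setminus K$. Let $z^\sharp$ be a point of $K$ nearest to $z$, and put $d=\|z-z^\sharp\|$. Then $z^\sharp\in Q_{r/4}(z_0)$. For $z'\in K$,

$$\check E(z-z')\le\check E(z^\sharp-z')+Cd\,(d+\|z^\sharp-z'\|)^{-3}.$$

This follows from (8) if $\|z^\sharp-z'\|\ge2d$, and from $\|z-z'\|\ge d$ otherwise. By (34) and (36),

$$V_r(z)\le V_r(z^\sharp)+Cm(z^\sharp,d)\le2\kappa_2+\omega(r).$$

Now (i) follows from (32), (36) and (27).

*Proof of (ii).* In this part the constants are absolute. Let $z\in K\cap Q_{r/4}(z_0)$. By (33), $U_r^0(z)=V_r(z)+\omega(r)$. Therefore, (18) and (33) give

$$(\Theta*\mu_r)(z)\le2C_0V_r(z)+\omega(r),\qquad|H(z)-H(z_0)|\le CV_r(z)+\omega(r).\tag{37}$$

If $H(z)$ has rank at most one, then $|H(z)-H(z_0)|\ge\kappa_2$. Together with (32), this proves the lower bound.

Taking traces in (33), we get

$$0\le\operatorname{tr}H(z)=\operatorname{tr}H(z_0)-V_r(z)+\omega(r).$$

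By (37), $\Theta*\mu_r\le C\kappa_1+\omega(r)$ in $K\cap Q_{r/4}(z_0)$. For any $z\in Q_{r/8}(z_0)$, a nearest contact point $z^\sharp$ satisfies $\|z^\sharp-z'\|\le2\|z-z'\|$ for all $z'\in K$. Hence $V_r(z)\le C(\Theta*\mu_r)(z^\sharp)$, and the upper bound follows from (32). □

## 5 Sharpness of the $L^2(0,T;H^1(\Omega))$ Regularity

A discontinuity at one point of $Q$ does not by itself limit the regularity in a norm that is integrated in time. In two dimensions, however, the control is forced to make its transition on spatial scales that are smaller than any power of the measure of the times concerned. For a disc $B$, we denote by $[v]_{\gamma,B}\in[0,+\infty]$ the essential supremum of $|v(x)-v(x')|/|x-x'|^\gamma$ over $B\times B$.

**Theorem 5** *Let $n=2$, let $\bar u$ be stationary, and suppose that $\operatorname{osc}_{z_0}\bar u>0$ at some $z_0\in\mathcal O$. For every cylinder $B\times(t_1,t_2)\subset Q$ containing $z_0$,*

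$$\int_{t_1}^{t_2}[\bar u(\cdot,t)]_{\gamma,B}^{\,q}\,dt=+\infty\quad\forall q>0,\ \forall\gamma\in(0,1).$$

*Proof* By Lemma 2, $z_0\in\operatorname{supp}\bar\mu$. By Theorem 4, $\kappa=\kappa_2$ is positive. Fix $N\ge2$ with $N\gamma q>5$. By (28), there is a sequence $r\to0$ along which

$$m(z_0,r)\log(1/r)\to0.$$

The symbol $o(1)$ refers to this sequence, and $r$ is taken small enough whenever needed.

*Step 1: Choice of a smaller cylinder.* For $\rho>0$, the points $z\in Q_{r/16}(z_0)$ with $\mu(Q_{\rho/16}(z))<\rho^5$ can be covered by $C\rho^{-4}$ such cylinders. They form a set of $\mu$-measure at most $C\rho$. Since $\mu(Q_{r/16}(z_0))>0$, there are $z_*\in K\cap Q_{r/16}(z_0)$ and $\rho=2^{-j}r$, $j\ge1$, with

$$\mu(Q_{\rho/16}(z_*))\ge\rho^5.\tag{38}$$

For this $z_*$ we take the least such $j$. Then $\mu(Q_s(z_*))\le Cs^5$ for $\rho/8\le s\le r/32$. We claim that

$$m(z_*,\rho)\le C\frac\rho r\,m(z_0,r),\qquad\int_{\|z'-z_*\|\ge\rho}\frac{d\mu_r(z')}{\|z'-z_*\|^2}\le Cm(z_0,r).\tag{39}$$

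For $j=1$ this follows from (34) and (16). For $j\ge2$, a dyadic decomposition shows that $Q_{r/32}(z_*)$ contributes at most $C\rho$ and $Cr^3$, respectively, to the two integrals. Its complement contributes at most the right hand sides of (39). Since $m(z_0,r)\ge r$, the claim holds. As $s\log(1/s)$ is increasing near zero, we conclude that

$$m(z_*,\rho)\log(1/\rho)=o(1).\tag{40}$$

*Step 2: Times at which the Hölder norm is large.* Let $\delta=\rho^N$ and $z=(x,t)\in Q_{\rho/8}(z_*)$. We apply (20) with the pair $(z_*,\rho)$ inside $Q_\rho(z_*)$, and (39) outside. By (40),

$$\int_{\|z'-z\|\ge2\delta}\frac{d\mu_r(z')}{\|z'-z\|^2}\le CN\,m(z_*,\rho)\log(1/\rho)+Cm(z_0,r)=o(1),$$

and also $\mu(Q_{2\delta}(z))=o(1)\delta^2$. We use $\check E\le C\Theta$ for the first part of $\mu_r$ and $\int_{\mathbb R^2}\check E\,dx\le1$ for the second. It follows that the mean value of $V_r(\cdot,t)$ over the disc $B_\delta(x)$ is $o(1)$. Define

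$$\mathcal T=\{t:V_r(x,t)>\kappa\ \text{ for some }x\text{ with }(x,t)\in Q_{\rho/8}(z_*)\}.$$

By lower semicontinuity, $\mathcal T$ is open. For the same reason, if $t\in\mathcal T$, then $V_r(\cdot,t)$ has essential oscillation at least $\kappa-o(1)$ in the corresponding disc $B_\delta(x)$. By (31),

$$[\bar u(\cdot,t)]_{\gamma,B}\ge\frac\kappa2\,(2\rho^N)^{-\gamma}\quad\text{for a.a. }t\in\mathcal T.\tag{41}$$

*Step 3: The measure of $\mathcal T$.* Let $A=K\cap Q_{\rho/16}(z_*)$. By (36), the time coordinate of $\mu$-almost every point of $A$ lies in $\mathcal T$. Let $\mathcal I$ be a component of $\mathcal T$, of length $s^2$, and let $A_{\mathcal I}$ be the set of points of $A$ with time coordinate in $\mathcal I$. We claim that

$$\mu(A_{\mathcal I})\le Cs^2.\tag{42}$$

If $s\ge\rho/16$, this follows from (13). Let $s<\rho/16$ and $z=(x,t)\in A_{\mathcal I}$. If $t'$ is an endpoint of $\mathcal I$, then $(x,t')\in Q_{\rho/8}(z_*)$ and $t'\notin\mathcal T$. Hence $V_r(x,t')\le\kappa$. For $2s\le d\le r/2$, (8) and (34) give

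$$V_r^d(z)\le V_r(x,t')+Cm(z,s)\le\kappa+o(1).$$

By (35), $H_d(z)\ge\frac\kappa3I$ for all these $d$. Suppose that some $z''=(x'',t'')\in A_{\mathcal I}$ satisfies $|x''-x|>s$. Then $\|z''-z\|=|x''-x|$, and $d=3|x''-x|$ lies in $[2s,r/2]$. From (25) and (34) we get

$$0=w(z'')\ge\frac\kappa6|x''-x|^2-o(1)\,d^2>0,$$

which is impossible. Thus $A_{\mathcal I}\subset Q_{2s}(z)$, and (13) gives (42).

We sum (42) over the components and use (38) to obtain $|\mathcal T|\ge c\rho^5$. By (41), the integral in the statement is at least $c\rho^{5-N\gamma q}$. This tends to infinity with $1/r$. □

**Corollary 1** *Under the assumptions of Theorem 5, $\bar u$ belongs neither to $L^1(0,T;H^{1+s}(\Omega))$ for any $s>0$, nor to $L^1(0,T;W^{1,p}(\Omega))$ for any $p>2$.*

*Assume in addition that $\Omega$ is a polygon. Let $X_j$ be the space of continuous piecewise polynomials of a fixed degree on the $j$-th uniform refinement of a triangulation of $\Omega$. Then there is no $s>0$ such that*

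$$\inf\{\|\bar u-v\|_{L^2(Q)}:v\in L^2(0,T;X_j)\}=O(2^{-j(1+s)}).$$

*Proof* The first assertion follows from the Sobolev embeddings in the plane. Suppose that $v_j\in L^2(0,T;X_j)$ achieve the stated rate, and take $0<\gamma<\min\{s,1\}$. The inverse inequality $\|v\|_{C^\gamma(\bar B)}\le C2^{j(1+\gamma)}\|v\|_{L^2(\Omega)}$ holds in $X_j$. Therefore $\sum_j(v_{j+1}-v_j)$ converges in $L^2(0,T;C^\gamma(\bar B))$. This contradicts Theorem 5. □

## 6 Discontinuous Controls for an Open Set of Data

It remains to show that points with $\kappa_2>0$ occur in the support of the multiplier. We find them at the last instant at which the multiplier acts. Let $(\mathrm P_0)$ denote problem (P) without the state constraint, and fix a reference target $y_d^*\in L^\infty(Q)$.

**Assumption 3** For the target $y_d^*$, problem $(\mathrm P_0)$ has a unique global solution $u^*$. Its state $y^*$ attains its maximum $b^*$ over $\bar Q$ at a single point $z^*$, which lies in $Q$. Moreover, $\alpha<a(z^*,b^*)$ and $u^*(z^*)<\beta$.

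By the projection formula, $u^*$ is locally Hölder continuous. Hence $\partial_ty^*$ and $D^2y^*$ are continuous in $Q$. We put $H^*=-D^2y^*(z^*)\ge0$ and $a^*=a(z^*,b^*)$. The state equation gives

$$u^*(z^*)=a^*+\operatorname{tr}H^*\in(\alpha,\beta).$$

**Theorem 6** *Let Assumption 3 hold. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|y_d-y_d^*\|_{L^\infty(Q)}+|b-b^*|<\delta$, then (P) has global solutions. Each of them is stationary, and its multipliers satisfy $\operatorname{supp}\bar\mu\subset\mathcal O$. Moreover:*

*(i) If $n=1$, each global solution is continuous in $Q$.*

*(ii) If $n=2$ or $3$, $\bar\mu\neq0$, and $\hat z$ is a point of $\operatorname{supp}\bar\mu$ with the largest time coordinate, then $|H(\hat z)-H^*|\le\varepsilon$. Consequently, if $\kappa_2^*$ is the second largest eigenvalue of $H^*$,*

$$|\operatorname{osc}_{\hat z}\bar u-2\kappa_2^*|\le2\varepsilon\quad\text{if }n=2,\qquad\operatorname{osc}_{\hat z}\bar u\ge c(\kappa_2^*-\varepsilon)\quad\text{if }n=3.$$

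*Proof* It suffices to consider an arbitrary sequence $(y_{d,j},b_j)\to(y_d^*,b^*)$, with arbitrary choices of solutions, multipliers and points $\hat z_j$, and to prove the assertions for large $j$.

*Step 1: Convergence of the solutions and multipliers.* Let $D_0\subset Q$ be a cylinder around $z^*$ in which $\alpha<u^*<\beta$. Put $\zeta^*=\mathcal L_{u^*}^{-1}[(\alpha-u^*)\chi_{D_0}]$. By the strong maximum principle, $\zeta^*\le0$ and $\zeta^*(z^*)<0$. The control $u^*+\theta(\alpha-u^*)\chi_{D_0}$ has the state $y^*+\theta\zeta^*+o(\theta)$, whose maximum is less than $b^*$ for small $\theta>0$. Each such control is feasible for large $j$.

Hence global solutions $u_j$ exist, and the upper limit of the optimal values is at most the value of $(\mathrm P_0)$ for $y_d^*$. By weak lower semicontinuity and uniqueness, $u_j\rightharpoonup u^*$, the optimal values converge, and the states $y_j$ converge uniformly to $y^*$. Since $\lambda>0$, we get $u_j\to u^*$ in $L^p(Q)$ for all $p<\infty$. Also, the contact sets eventually lie in any given neighborhood of $z^*$.

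The functions $\zeta_j=\mathcal L_{u_j}^{-1}[(\alpha-u_j)\chi_{D_0}]$ converge uniformly to $\zeta^*$, and $y^*+\zeta^*<b^*$ in $\bar Q$. Thus (2) holds, and $u_j$ is stationary. Let $(\bar\varphi_j,\bar\mu_j)$ be an associated pair. We write

$$-\bar\varphi_j/\lambda=v_j-W_j,$$

where $-\lambda v_j$ solves (3) without the measure, and $W_j\ge0$ satisfies

$$\lambda\int_QW_j\,\mathcal L_{u_j}\zeta\,dx\,dt=\int_{\bar Q}\zeta\,d\bar\mu_j\quad\forall\zeta\in Z.\tag{43}$$

Then $v_j\to u^*$ uniformly in $D_0$. By (4), $(\bar\varphi_j+\lambda u_j)(\alpha-u_j)\ge0$ a.e. We integrate over $D_0$ and use (43) to get

$$-\int_{\bar Q}\zeta_j\,d\bar\mu_j\le\lambda\int_{D_0}(u_j-v_j)(\alpha-u_j)\,dx\,dt\to0.$$

Therefore $\bar\mu_j(\bar Q)\to0$.

*Step 2: The control bounds are inactive in a fixed neighborhood of $z^*$.* We bound $W_j$ by comparison with an obstacle problem, using the penalization of Lewy and Stampacchia. For related estimates of adjoint states, see [4, 7].

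Let $\phi_j$ solve $\mathcal L_{u_j}^*\phi_j=1$ with zero boundary and final values. These functions converge uniformly to a continuous function that is positive at $z^*$. Put $w_j=b_j-y_j$, and let $0<\eta<(a^*-\alpha)/2$. We choose $D=Q_{4R}(z^*)$, with closure in $D_0$, such that for all large $j$

$$|v_j-u^*(z^*)|\le\eta\quad\text{and}\quad|\mathcal L_{u_j}w_j+u_j-a^*|\le\eta\quad\text{in }D,\qquad\sup_D\phi_j\le(1+\eta)\inf_D\phi_j.\tag{44}$$

The second condition can be met because $\mathcal L_{u_j}w_j+u_j=a(\cdot,y_j)+\partial_ya(\cdot,y_j)w_j$. For large $j$, the function $w_j$ has a positive lower bound outside $D$. We fix such an index and omit it in the rest of this step, writing $\mathcal L=\mathcal L_{u_j}$.

Let $A\subset D$ be measurable, $0<\theta\le\eta$, and $f=(\theta\chi_A-\mathcal Lw)^+$. For $i\in\mathbb N$, let $\zeta^i\in Z$ solve the monotone equation

$$\mathcal L\zeta^i+f\min\{1,(1+i(\zeta^i-w))^+\}=\theta\chi_A.$$

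Where $\zeta^i>w$, we have $\mathcal L(\zeta^i-w)\le0$. Testing with $(\zeta^i-w)^+$ gives $\zeta^i\le w$. Along a subsequence, the nonlinear terms converge weakly* to some $\psi\in L^\infty(Q)$, and $\zeta^i$ converges uniformly to some $\zeta\in Z$. These limits satisfy

$$\mathcal L\zeta=\theta\chi_A-\psi,\qquad\zeta\le w,\qquad0\le\psi\le f,\qquad\psi=0\ \text{ a.e. in }\{\zeta<w\}.$$

Since $\psi=0$ where $\zeta<0$, the maximum principle gives $0\le\zeta\le C\theta$. Hence $\zeta=0$ on the contact set, and $\psi=0$ outside $D$ if $\theta$ is small.

Where $\psi>0$, we have $\mathcal Lw<\eta$, so $u>a^*-2\eta>\alpha$ by (44). At these points (4) gives $u\le v-W$, and therefore $W\le\operatorname{tr}H^*+3\eta$. Next, $\int_Q\phi\,\mathcal L\zeta=\int_Q\zeta\ge0$ and (44) imply $\int_Q\psi\le(1+\eta)\theta|A|$. From (43) we now obtain

$$\theta\int_AW\,dx\,dt=\int_QW\psi\,dx\,dt\le(1+\eta)(\operatorname{tr}H^*+3\eta)\,\theta|A|.$$

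Since $A$ is arbitrary, $0\le W\le(1+\eta)(\operatorname{tr}H^*+3\eta)$ a.e. in $D$. Thus

$$a^*-\eta(4+3\eta+\operatorname{tr}H^*)\le v-W\le u^*(z^*)+\eta\quad\text{a.e. in }D.$$

If $\eta$ is chosen small enough, these bounds lie in $(\alpha,\beta)$. Then $D\subset\mathcal O$ for all large $j$. Outside the support of the multiplier, the adjoint state is continuous by interior regularity. Hence (i) follows from Theorem 3 and (4).

*Step 3: The last point of the support.* Let $n\ge2$. We apply Sect. 3 in the cylinder $D$, with constants independent of $j$. For large $j$, the measure used there is $\mu_j=\bar\mu_j/\lambda$. Its mass tends to zero, so $h_j=w_j-G*\mu_j\to b^*-y^*$ in $L^1(Q_R(z^*))$. By Lemma 2 and the Arzelà–Ascoli theorem, $\partial_th_j$ and $D^2h_j$ converge uniformly in $Q_R(z^*)$. Since $\hat z_j\to z^*$,

$$\partial_th_j(\hat z_j)\to0,\qquad D^2h_j(\hat z_j)\to H^*.$$

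The value of $\check E*\mu_j$ at a point depends only on the mass at strictly later times. Hence $(\check E*\mu_j)(\hat z_j)=0$, and (29) gives

$$(E*\mu_j)(\hat z_j)=2\partial_th_j(\hat z_j)\to0.$$

Fix $r\le R/2$. For large $j$, the measure $\mu_j$ is supported in $Q_{r/4}(z^*)$, and the corresponding numbers $m(z^*,r)$ tend to $r$. By (18),

$$\limsup_{j\to\infty}(\Theta*\mu_j)(\hat z_j)\le Cr.$$

Since $r$ is arbitrary, $(\Theta*\mu_j)(\hat z_j)\to0$. Now the first identity in (29) gives $H(\hat z_j)\to H^*$. The statements about the oscillation follow from Theorem 4. □

**Corollary 2** *Let $n=2$ or $3$, let $a$ be affine in $y$, and let Assumption 3 hold with $\operatorname{rank}H^*\ge2$. Then there is an open set of pairs $(y_d,b)\in L^\infty(Q)\times\mathbb R$ for which the unique solution of (P) is discontinuous. This set contains $(y_d^*,b)$ for all $b<b^*$ close enough to $b^*$, and the oscillation has a positive lower bound on it. If $n=2$, the conclusions of Theorem 5 and Corollary 1 hold for all these pairs.*

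*Proof* Take $\varepsilon=\kappa_2^*/2$ in Theorem 6. Among the pairs admitted there, consider those for which the optimal state of $(\mathrm P_0)$ exceeds $b$ somewhere. This state depends continuously on $y_d$ in $C(\bar Q)$, so these pairs form an open set. If $\bar\mu=0$ for such a pair, then $\bar u$ solves the strictly convex problem $(\mathrm P_0)$, which contradicts its feasibility. Hence $\bar\mu\ne0$, and Theorem 6 applies. □

For a nonlinear $a$, the same conclusions hold for the pairs $(y_d^*,b)$ with $b<b^*$ close to $b^*$, provided that $u^*$ is isolated in $L^2(Q)$ among the stationary points of $(\mathrm P_0)$. Indeed, Step 1 of the proof of Theorem 6 then excludes $\bar\mu=0$. The usual second order sufficient condition guarantees this isolation [6].

For the heat equation, the uniqueness and nondegeneracy of an interior maximum can be achieved by an arbitrarily small smooth change of the target. Suppose that $a=0$, that $\alpha<u^*<\beta$ in $\bar Q$, and that $y^*$ attains its maximum at some $z^*\in Q$. Then $\alpha<0$, because the adjoint state vanishes at $t=T$. Let $\vartheta\in C_c^\infty(Q)$ have a unique and nondegenerate maximum at $z^*$. For small $\epsilon>0$, the target $y_d^*+\epsilon(\vartheta+\lambda L^*L\vartheta)$ has the optimal state $y^*+\epsilon\vartheta$. It satisfies Assumption 3 with a positive definite matrix $H^*$.

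*Example 1* Let $\Omega=(0,\pi)^n$, $a=0$, $y_0=0$ and

$$y_d^*(x,t)=\sin x_1\cdots\sin x_n.$$

Let $T$ and $\lambda$ be arbitrary positive numbers, $\alpha<0$ and $\beta\ge1/(n\lambda)$. Let $Y$ solve

$$-\lambda Y''+(1+\lambda n^2)Y=1\ \text{ in }(0,T),\qquad Y(0)=0,\qquad Y'(T)+nY(T)=0.$$

By the maximum principle, $0<Y<(1+\lambda n^2)^{-1}$ in $(0,T]$. Hence $Y$ is strictly concave, with $Y'(0)>0>Y'(T)$. The function $X=Y'+nY$ satisfies $-X'+nX=(1-Y)/\lambda$ and $X(T)=0$, so $0\le X<1/(n\lambda)$.

It follows that $y^*=Y(t)y_d^*$ and $u^*=X(t)y_d^*$ satisfy the optimality system of $(\mathrm P_0)$. Assumption 3 holds with $b^*=\max Y$ and $H^*=b^*I$. For every $b<b^*$ close enough to $b^*$, the optimal control of (P) is therefore continuous in $Q$ if $n=1$, and discontinuous if $n=2$ or $3$.

If $n=2$, its oscillation at the last points of $\operatorname{supp}\bar\mu$ tends to $2b^*$ as $b\nearrow b^*$, although the controls converge in $L^2(Q)$ to the analytic function $u^*$. These controls belong to $L^2(0,T;H^1(\Omega))$ by [2, Theorem 6], and to no space $L^1(0,T;H^{1+s}(\Omega))$ with $s>0$.
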